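# Community Detection: Exact Recovery from Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeili and Nosratinia proposed an exact recovery criterion for weighted graphs that uses only the means and variances of the weights, obtained by treating edge sums as Gaussian. This paper determines the best criterion of that kind. We consider a fixed number of linear-size communities and independent weights, whose standard deviations have a common order and whose means are at most of that order. We find the sharp first-order threshold for the worst weights with given block means and variances. When the laws may vary from edge to edge, the threshold is described by an explicit semi-metric that lies between the Gaussian semi-metric and twice its value. Both constants are optimal. When the laws depend only on the communities, the semi-metric is the value of a convex program. It equals the explicit one for symmetric communities, but in general can exceed it by an arbitrarily large factor. The lower bounds come from sparse, finitely valued weights. A single polynomial-time decoder, given only the number of communities and the order of magnitude of the weights, attains both thresholds.

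## I. Introduction

Sharp thresholds for exact community recovery were first obtained for graphs with Bernoulli edges [1], [2]. In the general stochastic block model they are governed by the Chernoff–Hellinger divergence [3]. Many networks instead carry real weights, such as traffic volumes or connection strengths. The distribution of these weights is rarely known and may have heavy tails, so a criterion that needs only means and variances is useful.

Esmaeili and Nosratinia [4] proposed such a criterion. They classify a node from the sums of its weights toward each community, compute the Chernoff information $D_g$ of these sums for Gaussian weights, and compare it with $\log n$. They apply the same condition to sparse weighted graphs by replacing each sum with a Gaussian of the same mean and variance. This step is supported by density plots, which do not control events of probability $1/n$. Two questions remain. Is the condition sufficient for non-Gaussian weights? How far can it be weakened without using more than two moments?

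Other sharp results depend on the full edge distributions. They cover finitely many labels [5], [6], homogeneous models with regular densities [7] or general laws [8], and efficient algorithms for Gaussian weights [9]. The closest is that of Dreveton, Fernandes and Figueiredo [10]. Under a strict concavity condition, they identify the threshold for general specified laws as a Chernoff information. To our knowledge, no sharp threshold was known when only two moments are prescribed.

This paper makes three contributions, all for a fixed number of linear-size communities and weights on a common scale. First, we determine the worst-case threshold over all independent weights with given block means and variances. The condition of [4] turns out to be sufficient, and in this class it can be improved by a factor of at most two. Second, we determine the worst-case threshold over weighted block models, where all edges of a block share one law. The answer can be different, because the law between two communities appears under both hypotheses when a node is tested between them. Third, we attain both thresholds with a decoder that knows neither the laws nor their moments.

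Several ingredients come from earlier work. Nishiyama [11] proved that two-point laws minimize Rényi divergences of order in $(0,1)$ under given means and variances, using quadratic Lagrange multipliers. The bound in Lemma 2 is a Poisson form of his theorem. Logarithms of quadratics were used as scores by Catoni [12], and testing between moment classes has its own literature [13]. Spectral initialization followed by held-out refinement is standard [14], [15]. The new elements are the thresholds for the whole graph, the treatment of the shared block, the comparison with $D_g$, and a refinement step that never has to select a score.

## II. System Model & Main Results

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a function on $\mathbb R$, let $\|f\|_*=\max\{\sup|f|,\sup|f'|,\sup|f''|\}$. The compactly supported $C^2$ functions form the space $C_c^2$. The letter $c$ denotes positive constants, and w.h.p. means with probability tending to one.

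The $n$ nodes form communities $V_1,\dots,V_K$ of sizes $p_k=(\rho_k+o(1))n$, where $K\ge2$ and $\rho_k>0$ are fixed. The labeling $z$ is uniform given these sizes. A decoder succeeds if it outputs the true partition.

Let $(\mu_{ab})$ and $(\sigma^2_{ab})$ be symmetric $K\times K$ matrices, which may depend on $n$. Throughout, we assume that there are a scale $s=s_n>0$ and a constant $C$ with
$$\mu_{ab}^2+\sigma_{ab}^2\le s^2\le C\sigma_{ab}^2\qquad\text{for all }a,b.\tag{1}$$

A *weight model* assigns to each edge, and to each pair of labels $a,b$ of its endpoints, a law with mean $\mu_{ab}$ and variance at most $\sigma_{ab}^2$. Given $z$, the weights $A_{uv}=A_{vu}$ are drawn independently from these laws. A missing edge has weight zero. Let $\mathcal M$ be the class of all weight models. Let $\mathcal M_b\subset\mathcal M$ be the block models, in which the law $Q_{ab}=Q_{ba}$ depends only on the labels.

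For $t\in[0,1]$ and $w,w'>0$, put
$$\phi_t(w,w')=tw+(1-t)w'-w^tw'^{\,1-t},\qquad \kappa_t(w,w')=\frac{\phi_t(w,w')}{(w-w')^2},$$
with $\kappa_t(w,w)=t(1-t)/(2w)$. For communities $i\ne j$, write $\Delta_k=\mu_{ik}-\mu_{jk}$ and define
$$D_g(i,j)=\max_{t\in[0,1]}\sum_k p_k\Delta_k^2\,\frac{t(1-t)}{2[(1-t)\sigma_{ik}^2+t\sigma_{jk}^2]},$$
$$D_m(i,j)=\max_{t\in[0,1]}\sum_k p_k\Delta_k^2\,\kappa_t(\sigma_{ik}^2,\sigma_{jk}^2).$$
The semi-metric of [4] differs from this $D_g$ by a logarithmic term, which is $O(1)$ under (1).

A *jump system* for $(i,j)$ consists, for each $k$, of a finite set $\mathcal X_k\subset\mathbb R\setminus\{0\}$ and positive rates $\lambda_{ik}(x),\lambda_{jk}(x)$ on it, such that
$$\sum_{x\in\mathcal X_k}x\,[\lambda_{ik}(x)-\lambda_{jk}(x)]=\Delta_k,\qquad \sum_{x\in\mathcal X_k}x^2\lambda_{ak}(x)\le\sigma_{ak}^2\quad(a=i,j).$$
Its cost is
$$J(t)=\sum_kp_k\sum_{x\in\mathcal X_k}\phi_t(\lambda_{ik}(x),\lambda_{jk}(x)).$$
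The system is *symmetric* if $\mathcal X_i=\mathcal X_j$ and $\lambda_{ij}=\lambda_{ji}$. Define
$$D_b(i,j)=\inf_{\text{symmetric systems}}\ \max_{t\in[0,1]}J(t).$$

Below, "the decoder" is the algorithm of Section III-A. It runs in polynomial time and is given only the weights, $K$ and $s$.

**Theorem 1.** *Assume (1). For the class $\mathcal M$:*

- *If $\liminf_n\min_{i\ne j}D_m(i,j)/\log n>1$, the decoder succeeds w.h.p., uniformly over $\mathcal M$.*
- *If $\limsup_n\min_{i\ne j}D_m(i,j)/\log n<1$, there are models in $\mathcal M$ for which every estimator, even one that knows the model, succeeds with probability tending to zero.*

**Theorem 2.** *Assume (1). Both statements of Theorem 1 hold, with the same decoder, when $\mathcal M$ and $D_m$ are replaced by $\mathcal M_b$ and $D_b$.*

**Theorem 3.** *For every pair $i\ne j$,*
$$D_g\le D_m\le 2D_g,\qquad D_m\le D_b .$$
*Moreover, $D_b=D_m$ if the points $(\mu_{ii},\sigma_{ii}^2)$, $(\mu_{ij},\sigma_{ij}^2)$, $(\mu_{jj},\sigma_{jj}^2)$ are collinear. As $C$ ranges over all constants, the factors 1 and 2 are best possible and $D_b/D_m$ is unbounded.*

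**Corollary 1.** *Assume (1). Take $K$ equal communities, with parameters $(\mu_{\rm in},\sigma_{\rm in})$ inside communities and $(\mu_{\rm out},\sigma_{\rm out})$ across them. In both classes the worst-case threshold is*
$$\frac{|\mu_{\rm in}-\mu_{\rm out}|}{\sigma_{\rm in}+\sigma_{\rm out}}=\sqrt{\frac{K\log n}{n}}.$$

**Remark 1.** The formula for $D_m$ contains three known thresholds.

- For Bernoulli edges with probabilities $c_{ab}\log n/n$ and $c_{ab}>0$, the ratio $D_m/\log n$ tends to $\max_t\sum_k\rho_k\phi_t(c_{ik},c_{jk})$. This is the divergence of [3].
- For a common variance $\sigma^2$, we get $D_m=D_g=\sum_kp_k\Delta_k^2/(8\sigma^2)$, the Gaussian value.
- For exponential weights with $\Delta_k/\mu_{ik}\to0$, both $D_m$ and the exponential semi-metric of [4] are asymptotic to $\sum_kp_k\Delta_k^2/(8\mu_{ik}^2)$.

Under (1), each of these conditions therefore suffices for all weights with the same two moments.

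**Remark 2.** The results are unchanged if the variances must equal $\sigma_{ab}^2$. Missing variance can be supplied by an independent symmetric summand that is nonzero with probability $n^{-3}$. This changes the law of the graph by at most $1/n$ in total variation.

**Remark 3.** The edge-sum test of [4] cannot give these results. Take two communities of size $p$, with $\mu_{\rm out}=0$ and $\mu_{\rm in}=\Delta$ any constant multiple of $\sqrt{\log n/n}$. Add noise that equals each of $\pm p\Delta$ with probability $1/(2p^2\Delta^2)$ and is zero otherwise. Its variance is one. For a node with $p$ edges to each community, both sums vanish with probability at least $(1+o(1))/(2p\Delta^2)$ under either hypothesis. Any test based on the sums thus has error at least $c/\log n$.

## III. Proofs

We begin with two facts about $\kappa_t$.

**Lemma 1.** *Let $t\in(0,1)$, $w,w'>0$ and $\xi\sim\mathrm{Beta}(t,1-t)$. Then*
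$$\kappa:=\kappa_t(w,w')=\mathbb E\,\frac{\xi(1-\xi)}{(1-\xi)w+\xi w'}.\tag{2}$$
*There are also $\kappa',\kappa''>0$ with $\kappa'w+\kappa''w'=\kappa$ such that, for all $\lambda,\lambda'>0$ and $y\in\mathbb R$,*
$$\phi_t(\lambda,\lambda')\ge2\kappa y(\lambda-\lambda')-y^2(\kappa'\lambda+\kappa''\lambda').\tag{3}$$

*Proof.* Write $\bar w=(1-\xi)w+\xi w'$. We have $\mathbb E\xi=t$, and the substitution $x=\xi/(1-\xi)$ gives $\mathbb E[1/\bar w]=w^{t-1}w'^{\,-t}$. Taking expectations in
$$\xi w+(1-\xi)w'-\frac{ww'}{\bar w}=\frac{\xi(1-\xi)(w-w')^2}{\bar w}$$
proves (2), by continuity when $w=w'$.

Next let $\bar\lambda=(1-\xi)\lambda+\xi\lambda'$. Completing the square gives
$$\frac{(\lambda-\lambda')^2}{\bar\lambda}\ge\frac{2y(\lambda-\lambda')}{\bar w}-\frac{y^2\bar\lambda}{\bar w^2}.$$
Multiply by $\xi(1-\xi)$, take expectations and use (2). This yields (3), with $\kappa'=\mathbb E[\xi(1-\xi)^2/\bar w^2]$ and $\kappa''=\mathbb E[\xi^2(1-\xi)/\bar w^2]$. ∎

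**Lemma 2.** *In every jump system, the $k$th term of $J(t)$ is at least $p_k\Delta_k^2\kappa_t(\sigma_{ik}^2,\sigma_{jk}^2)$. There are systems that approach all these bounds simultaneously, uniformly in $t$. Under the collinearity condition of Theorem 3, they can be chosen symmetric.*

*Proof.* For the bound, apply (3) with $(w,w')=(\sigma_{ik}^2,\sigma_{jk}^2)$ and $y=\Delta_kx$, and sum over $x$.

If $\Delta_k=0$, the empty set attains the bound. Otherwise use the single point $x=(\sigma_{ik}^2-\sigma_{jk}^2)/\Delta_k$ with rates $\sigma_{ak}^2/x^2$. This gives equality for every $t$. If the two variances coincide, first lower one of them slightly.

Suppose the three points lie on a line of finite nonzero slope $x$. Using this $x$ for both $k=i$ and $k=j$ gives a symmetric system. A vertical line has $\Delta_i=\Delta_j=0$. A horizontal line can be tilted by lowering the variances slightly. ∎

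Lowering all variances to $s^2/C$ makes the points collinear and can only increase $D_b$. Also $\kappa_{1/2}(w,w')=1/[2(\sqrt w+\sqrt{w'})^2]$. Hence
$$\frac1{8s^2}\sum_kp_k\Delta_k^2\le D_m\le D_b\le\frac C{8s^2}\sum_kp_k\Delta_k^2.\tag{4}$$

*Reduction to limits.* Divide the weights by $s$, so that $s=1$. Put $L=\log n$ and $\delta=\sqrt{L/n}$. Each assertion of Theorems 1 and 2 says that an extremal probability tends to zero, so we may pass to subsequences. We therefore assume that $\sigma_{ab}^2\to w_{ab}>0$ and that each pair $(i,j)$ is of one of two types:

- *far*, if $\max_k|\Delta_k|/\delta\to\infty$;
- *near*, if $\Delta_k/\delta\to\alpha_k\in\mathbb R$ for every $k$.

For a near pair, $D_m/L\to d_m$ and $D_b/L\to d_b$, where $d_m,d_b$ are computed from the *limit parameters* $(\rho,\alpha,w)$ in place of $(p,\Delta,\sigma^2)$. For $D_m$ this is immediate. For $D_b$, rescale systems by $x\mapsto\delta x$ and $\lambda\mapsto\lambda/\delta^2$, and use continuity. Continuity holds because $D_b$ is monotone and homogeneous in $p$, and is finite and convex in $(\Delta,\sigma^2)$ for positive variances. Convexity follows by averaging the rates of two systems, extended by zero.

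For a near pair, put $b_k=\mu_{jk}$ for $k\ne j$ and $b_j=\mu_{ij}$. Thus $b_i=b_j=\mu_{ij}$. Let $Y_{uv}=\delta(A_{uv}-b_{z(v)})$. For $a\in\{i,j\}$, $u\in V_a$ and $v\in V_k$,
$$\mathbb EY_{uv}=\delta^2(\beta_{ak}+o(1)),\qquad \mathbb EY_{uv}^2\le\delta^2(w_{ak}+o(1)),\tag{5}$$
where $\beta_{ik}-\beta_{jk}=\alpha_k$ and $\beta_{ij}=\beta_{ji}=0$. Expectations here and below are conditional on $z$. We will use the Taylor bound
$$|\mathbb Eh(Y)|\le\|h\|_*\,(|\mathbb EY|+\mathbb EY^2)\qquad\text{when }h(0)=0.\tag{6}$$

Call a near pair *separable* if there are fixed $t\in(0,1)$, $\varepsilon>0$ and $\psi_1,\dots,\psi_K\in C_c^2$ vanishing at zero with the following property. For all large $n$ and all $u\in V_i$, $u'\in V_j$,
$$t\sum_{v\ne u}\mathbb E\big[e^{-(1-t)\psi_{z(v)}(Y_{uv})}-1\big]+(1-t)\sum_{v\ne u'}\mathbb E\big[e^{t\psi_{z(v)}(Y_{u'v})}-1\big]\le-(1+\varepsilon)L.\tag{7}$$

### A. The Decoder

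Fix a sequence $f_1,f_2,\dots$ that is dense in $(C_c^2,\|\cdot\|_*)$ and satisfies $\|f_r\|_*\le r$. For example, list the compactly supported cubic splines with rational knots and coefficients, inserting zero functions as needed.

Let $q=\lceil\sqrt{\log\log\log n}\,\rceil$, and split the nodes into $q$ parts of nearly equal size. For each part $U$, with complement $V'$, do the following.

1. Clip the weights to $[-R,R]$, where $R=\sqrt n\,L^{-1/4}$, and call the results $B_{uv}$. Let $B$ be their matrix on $V'$, with zero diagonal, and let $\hat M$ be its best rank-$K$ approximation. By exhaustive search, choose $K$ rows $\hat m_1,\dots,\hat m_K$ of $\hat M$ minimizing $\sum_v\min_a\|\hat M_v-\hat m_a\|^2$. Let $\tau(v)$ be the minimizing index for $v$.
2. Give each $u\in U$ a *vote*, the index of the $\hat m_a$ nearest to $(B_{uv})_{v\in V'}$. Also give it a *profile* $X_u\in\mathbb R^{Kq}$ with entries
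$$X_u(k,r)=\sum_{v\in V':\,\tau(v)=k}f_r(\delta A_{uv}).$$
3. Tile $\mathbb R^{Kq}$ by half-open cubes of side $g=L/q$. Link two nodes of $U$ if the closures of the cubes containing their profiles meet. Give each connected component the label with the most votes in it.

Finally, permute the labels of each part so that its $\tau$ agrees best with the $\tau$ of the first part.

The idea is that a good score creates a gap between the profiles of different communities, so the decoder need not know which score is good. A node with an unusual profile may vote wrongly, but its component contains enough correct votes to overrule it. The construction is asymptotic and is not tuned for practical use.

**Lemma 3.** *Suppose that $\sum_kp_k\Delta_k^2\ge cL$ for every pair and that every near pair is separable. Then the decoder succeeds w.h.p.*

*Proof.* Fix a part $U$. Note that $|U|=o(n)$.

*Step 1: initial labels and votes.* Let $m_a=(\mu_{a z(v)})_{v\in V'}$, and let $M$ have rows $m_{z(v)}$. By hypothesis, $\|m_a-m_b\|^2\ge cL$ for $a\ne b$.

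Clipping does not increase a variance, and it changes a mean by at most $\mathbb EA_{uv}^2/R\le1/R$. Hence $\|\mathbb EB-M\|\le n/R+1$.

We use the following bound [16, Cor. 3.12 and Rem. 3.13]. Let $W$ be a symmetric matrix of order at most $n$ with independent centered entries, of variance at most one and absolute value at most $2R$. Then $\mathbb P(\|W\|\ge5\sqrt n+x)\le ne^{-cx^2/R^2}$, with $c$ universal. Consequently $\|B-M\|=O(\sqrt nL^{1/4})$ with probability at least $1-1/n$. On this event,
$$\|\hat M-M\|_F^2\le8K\|B-M\|^2=O(n\sqrt L).$$

Choosing from each community $a$ the row of $\hat M$ nearest to $m_a$ gives objective value at most $4\|\hat M-M\|_F^2$. Therefore
$$\sum_v\|\hat m_{\tau(v)}-m_{z(v)}\|^2\le9\|\hat M-M\|_F^2=O(n\sqrt L).$$
Each $m_a$ thus has a chosen row within distance $O(L^{1/4})$, and these rows are distinct. Relabel so that $\|\hat m_a-m_a\|=O(L^{1/4})$. Then $\sum_v\|m_{\tau(v)}-m_{z(v)}\|^2=O(n\sqrt L)$.

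We also have $\|m_b-m_{b'}\|^2\ge cn(\mu_{ab}-\mu_{ab'})^2$ for every $a$. Together with the row separation and Cauchy–Schwarz, this gives
$$\#\{v:\tau(v)\ne z(v)\}=O(n/\sqrt L),\qquad \delta\sum_v|\mu_{a\tau(v)}-\mu_{az(v)}|=O(L^{3/4}).\tag{8}$$

From now on, condition on such weights inside $V'$. The rows $(A_{uv})_{v\in V'}$, $u\in U$, remain independent and keep their laws.

A node $u\in V_i$ votes for $j\ne i$ only if the projection of $(B_{uv})_v-\hat m_i$ on the direction of $\hat m_j-\hat m_i$ is at least $c\sqrt L$. This projection has mean $O(L^{1/4})$ and variance at most one. By Chebyshev's inequality,
$$\mathbb P(u\text{ votes wrongly})=O(1/L).\tag{9}$$

*Step 2: components do not mix communities.* Each $f_r(\delta A_{uv})$ has variance at most $r^2\delta^2$ and deviates from its mean by at most $2r$. Its mean is within $r\delta^2$ of $f_r(\delta\mu_{z(u)z(v)})$. By Bernstein's inequality, with probability at least $1-n^{-3}$, all $u\in U$, $k\le K$ and $r\le q$ satisfy
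$$|X_u(k,r)-x_{z(u)}(k,r)|\le9rL,\qquad x_a(k,r):=\sum_{\tau(v)=k}f_r(\delta\mu_{az(v)}).\tag{10}$$

For a far pair, fix $r$ with $f_r'(0)\ne0$. By (8),
$$x_a(k,r)=|\tau^{-1}(k)|\,\big(f_r(0)+\delta f_r'(0)\mu_{ak}\big)+O(L).$$
Since $n\delta\max_k|\Delta_k|=\omega(L)$, profiles from the two communities are at $\ell_\infty$ distance $\omega(L)$.

For a near pair, take $t,\varepsilon,\psi_k$ from (7). For a small fixed $\eta>0$, choose indices $r_k$ with $\|f_{r_k}-\psi_k\|_*\le\eta$. Eventually $r_k\le q$. Set
$$\tilde\psi_k(y)=f_{r_k}(y+\delta b_k)-f_{r_k}(\delta b_k),\qquad S_u=\sum_{v\in V'}\tilde\psi_{\tau(v)}\big(\delta(A_{uv}-b_{\tau(v)})\big).$$
Then $\tilde\psi_k(0)=0$ and $\|\tilde\psi_k-\psi_k\|_*\le2\eta+o(1)$. Moreover, $S_u$ differs from $\sum_kX_u(k,r_k)$ by a number that does not depend on $u$.

Bound $\log\mathbb Ee^{-(1-t)S_u}$ and $\log\mathbb Ee^{tS_{u'}}$ by applying $\log x\le x-1$ to each factor. The resulting sums differ from the two sums in (7) in three ways, each controlled by (5) and (6).

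- Replacing $\tilde\psi_k$ by $\psi_k$ at correctly labeled nodes costs $O(\eta L)$.
- The $o(n)$ terms of (7) with $v\in U$ or $\tau(v)\ne z(v)$ total $o(L)$.
- A mislabeled $v$ contributes $O(\delta|\mu_{a\tau(v)}-\mu_{az(v)}|+\delta^2)$, where $a\in\{i,j\}$. By (8), these terms total $o(L)$.

Thus, for small $\eta$, there are numbers $\theta_i,\theta_j$ with $t\theta_i+(1-t)\theta_j\ge(1+\varepsilon/2)L$ such that
$$\mathbb Ee^{-(1-t)S_u}\le e^{-\theta_i}\quad(u\in U\cap V_i),\qquad \mathbb Ee^{tS_{u'}}\le e^{-\theta_j}\quad(u'\in U\cap V_j).$$
By Markov's inequality, each of the events
$$S_u\le\theta_i-\theta_j+\varepsilon L/4,\qquad S_{u'}\ge\theta_i-\theta_j-\varepsilon L/4$$
has probability at most $n^{-1-\varepsilon/4}$.

So, except with probability $O(n^{-c})$, all profiles from different communities are at $\ell_\infty$ distance at least $cL$. Linked profiles are at distance at most $2g=o(L)$. Hence every component lies inside one community.

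*Step 3: every component votes correctly.* For a fixed union $H$ of cubes, let $H^+$ be the union of all cubes whose closures meet the closure of $H$. We claim that, uniformly in $H$ and $u$,
$$\mathbb P(X_u\in H,\ u\text{ votes wrongly})\le\chi\,\mathbb P(X_u\in H^+),\qquad \chi=O(q^5/L).\tag{11}$$

We use a stopping time, as in Ottaviani's inequality. Reveal the edges of $u$ one at a time, and let $Z_l$ be the conditional mean of $X_u$ after $l$ edges. Distances are in $\ell_\infty$. Each step moves $Z_l$ by at most $2q<g/4$. The remainder $X_u-Z_l$ is independent of the past, and $\mathbb E\|X_u-Z_l\|^2\le q^3L$. It therefore has size at least $g/4$ with probability at most $\chi_0=16q^5/L$.

Let $T$ be the first $l\ge0$ at which $Z_l$ is within $g/2$ of $H$. The set $H^+$ contains all points at distance less than $g$ from $H$, so
$$\mathbb P(X_u\in H^+)\ge(1-\chi_0)\,\mathbb P(T<\infty).$$
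The event $T=0$ is deterministic. If it holds, (11) follows from (9). Otherwise $Z_T$ is more than $g/4$ from $H$ whenever $T<\infty$. Since $X_u\in H$ forces $T<\infty$, we get $\mathbb P(X_u\in H)\le\chi_0\mathbb P(T<\infty)$. This proves (11).

Let $W_H$ count the wrong voters with profile in $H$. Let $N_H$ count all profiles in $H^+$, and let $N_H^{-u}$ be this count without $u$. By independence and (11),
$$\mathbb E\frac{W_H}{\max(N_H,1)}\le\chi\sum_u\mathbb P(X_u\in H^+)\,\mathbb E\frac1{1+N_H^{-u}}=\chi\,\mathbb P(N_H\ge1)\le\chi .$$
Hence $\mathbb P(W_H\ge N_H/2>0)\le2\chi$.

If $H$ is the union of the cubes occupied by a component, then $N_H$ is exactly the size of that component. A component inside one community can therefore receive a wrong label only if $W_H\ge N_H/2>0$.

By (10), all profiles lie in a fixed collection of at most $K(18q^2+2)^{Kq}=(\log L)^{o(1)}$ cubes. These cubes have $L^{o(1)}$ possible unions. A union bound over the unions, and then over the $q$ parts, gives total failure probability at most $L^{-1+o(1)}$. The final alignment is correct by (8). ∎

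### B. Least Favorable Weights

**Lemma 4.** *Suppose a near pair has a jump system for its limit parameters with $\max_tJ(t)<1$. Then there are models in $\mathcal M$ for which every estimator succeeds with probability tending to zero. If the system is symmetric, the models can be chosen in $\mathcal M_b$.*

*Proof.* We first make three small adjustments, which preserve symmetry and the inequality $\max_tJ(t)<1$.

1. Replace $x$ by $(1-\eta)x$ and $\lambda$ by $\lambda/(1-\eta)$. For small $\eta$, this makes the variance constraints strict.
2. Add new points $\pm x_0$ to every $\mathcal X_k$. Give them a tiny rate $\eta'$, except that $\lambda_{ii}(\pm x_0)=2\eta'$. The mean constraints are unchanged, and $J$ becomes strictly concave.
3. Change $\lambda_{ik}(x_0)$ for $k\ne j$, and $\lambda_{jj}(x_0)$, by $o(1)$. This gives a system for $(\Delta/\delta,\sigma^2)$ at each large $n$.

For $a\in\{i,j\}$, the number $\ell_k=\mu_{ak}-\delta\sum_xx\lambda_{ak}(x)$ does not depend on $a$. Let $P_{ak}$ put mass $\delta^2\lambda_{ak}(x)$ at $\ell_k+x/\delta$ for each $x\in\mathcal X_k$, and the remaining mass at $\ell_k$. Its mean is $\mu_{ak}$ and its variance is at most $\sigma_{ak}^2$.

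Fix a set $U$ of $\lfloor n/L^2\rfloor$ nodes. If the system is symmetric, then $P_{ij}=P_{ji}$, and we set $Q_{ak}=P_{ak}$ for $a\in\{i,j\}$. Otherwise we use $P_{ak}$ only on edges from a node in $U$ with label $a\in\{i,j\}$ to a node outside $U$ with label $k$. In both cases, all remaining laws are $\mathcal N(\mu_{ab},1/C)$.

W.h.p., $U$ contains at least $cn/L^2$ nodes of each community. Condition on such a labeling. For $u\in U$, let $N_{kx}$ count its edges to $V_k\setminus U$ of weight $\ell_k+x/\delta$. Using the limiting rates, put $\nu_{kx}=\rho_k\lambda_{ik}(x)^t\lambda_{jk}(x)^{1-t}$. Let $\mathcal E_t$ be the event that $N_{kx}=\lfloor\nu_{kx}L\rfloor$ for all $k$ and $x$.

By Stirling's formula for multinomial probabilities, $\mathcal E_t$ has probability $n^{-h_a(t)+o(1)}$ under label $a$, where
$$h_a(t)=\sum_{k,x}\Big[\nu_{kx}\log\frac{\nu_{kx}}{\rho_k\lambda_{ak}(x)}-\nu_{kx}+\rho_k\lambda_{ak}(x)\Big].$$
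Differentiating $J$ shows that
$$h_i(t)=J(t)+(1-t)J'(t),\qquad h_j(t)=J(t)-tJ'(t).$$
The counts are sufficient statistics. On $\mathcal E_t$, the edges from $u$ to the complement of $U$ therefore have likelihood ratio $n^{J'(t)+o(1)}$ for label $j$ against label $i$.

The function $J$ has an interior maximizer $t^*$. For $t$ slightly below $t^*$, we have $h_i(t)<1$ and $J'(t)>0$. By independence, w.h.p. some $u\in U\cap V_i$ has outside edges that favor label $j$ by a factor $n^c$. Taking $t$ slightly above $t^*$ similarly gives $u'\in U\cap V_j$ whose outside edges favor label $i$ by a factor $n^c$.

Swap the labels of the first such $u$ and $u'$. Their choice is independent of the edges inside $U$. The swap changes the laws of at most $2|U|$ of those edges, each by $O(\delta^2)$ in squared Hellinger distance. The total is $O(1/L)$, so w.h.p. the inside edges contribute a likelihood ratio of at least $1/2$.

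The swapped labeling has the correct community sizes. Hence the true labeling has posterior probability at most $n^{-c}$ w.h.p. A partition corresponds to at most $K!$ labelings, so any estimator succeeds with probability at most $K!\,n^{-c}+o(1)$. ∎

### C. Proof of Theorem 1

For the second statement, pass to a subsequence on which one fixed pair has $\limsup D_m/L<1$. This pair is near by (4). Lemma 2 supplies a system with $\max_tJ(t)<1$, and Lemma 4 applies.

For the first statement, (4) and Lemma 3 reduce the task to showing that a near pair with $d_m>1$ is separable. Let $t\in(0,1)$ attain $d_m$. For each $k$, take $\kappa,\kappa',\kappa''$ from Lemma 1 at $(w_{ik},w_{jk})$. Define quadratics $F_k,G_k$ by
$$t\,(F_k(x)-1)=-2\kappa\alpha_kx+\kappa'\alpha_k^2x^2,\qquad (1-t)(G_k(x)-1)=2\kappa\alpha_kx+\kappa''\alpha_k^2x^2.$$
Inequality (3) with $y=\alpha_kx$ says that
$$\lambda^t\lambda'^{\,1-t}\le tF_k\lambda+(1-t)G_k\lambda'\qquad\text{for all }\lambda,\lambda'>0.$$
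Letting either rate tend to infinity shows that $F_k,G_k>0$. Taking $\lambda=1/F_k$ and $\lambda'=1/G_k$ gives $F_k^tG_k^{1-t}\ge1$. Thus $\psi_k=\log(G_k/F_k)$ is smooth, vanishes at zero, and satisfies
$$e^{-(1-t)\psi_k}\le F_k,\qquad e^{t\psi_k}\le G_k .$$

Multiply $\psi_k$ by a smooth compactly supported cutoff with values in $[0,1]$ that equals one on $[-T,T]$. This increases each exponential by at most $x^2/T^2$. By (5), the terms of (7) with $v\in V_k$ total at most
$$\rho_kL\big[-2\kappa\alpha_k^2+\alpha_k^2(\kappa'w_{ik}+\kappa''w_{jk})+O(T^{-2})+o(1)\big]=-\rho_kL\big[\alpha_k^2\kappa-O(T^{-2})-o(1)\big].$$
The sum over $k$ is at most $-(d_m-O(T^{-2})-o(1))L$. This proves (7) for a large fixed $T$. ∎

### D. Proof of Theorem 2

The converse follows from (4), the definition of $d_b$, and Lemma 4. By (4) and Lemma 3, it remains to show that a near pair with $d_b>1$ is separable in every sequence of block models.

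The symmetric systems form a convex set. The cost is convex on this set, and is concave and continuous in $t$ on the compact interval $[0,1]$. Under these hypotheses, Fan's minimax theorem [17] allows the infimum and maximum to be exchanged. By Lemma 2, there is then $t\in(0,1)$ with
$$d_b=\sum_{k\notin\{i,j\}}\rho_k\alpha_k^2\kappa_t(w_{ik},w_{jk})+\Gamma(\alpha_i,\alpha_j,w_{ii},w_{ij},w_{jj}).$$
Here $\Gamma$ is the infimum, over symmetric systems, of the sum of the terms $k=i,j$ of $J(t)$. For $k\notin\{i,j\}$, we keep the scores of Section III-C.

The function $\Gamma$ is finite, convex and positively homogeneous on $\mathbb R^2\times(0,\infty)^3$. It is nonincreasing in the variances. It therefore has a linear minorant
$$\gamma_i\alpha_i+\gamma_j\alpha_j-\zeta_iw_{ii}-\zeta_0w_{ij}-\zeta_jw_{jj},\qquad\zeta_i,\zeta_0,\zeta_j\ge0,$$
that is exact at the limit parameters.

Apply this minorant to the one-point system at $x$ with rates $(\lambda_{ii},\lambda_{ij},\lambda_{jj})=(\lambda,1,\lambda')$. We obtain
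$$\rho_i\phi_t(\lambda,1)+\rho_j\phi_t(1,\lambda')\ge\gamma_ix(\lambda-1)+\gamma_jx(1-\lambda')-x^2(\zeta_i\lambda+\zeta_0+\zeta_j\lambda').$$
This also holds at $x=0$. Define $F$ and $G$ by
$$t\rho_i(F-1)=-\gamma_ix+\zeta_ix^2,\qquad(1-t)\rho_j(G-1)=\gamma_jx+\zeta_jx^2.$$
The inequality becomes
$$\rho_i\big[tF\lambda+1-t-\lambda^t\big]+\rho_j\big[(1-t)G\lambda'+t-\lambda'^{\,1-t}\big]+(\gamma_i-\gamma_j)x+\zeta_0x^2\ge0.$$
Letting either rate tend to infinity again shows that $F,G>0$. Put
$$\psi_i=-\frac{\log F}{1-t},\qquad\psi_j=\frac{\log G}{t},$$
so that $e^{-(1-t)\psi_i}=F$ and $e^{t\psi_j}=G$. Substituting $\lambda=e^{\psi_i}$ and $\lambda'=e^{-\psi_j}$ gives
$$(1-t)\rho_i\big(e^{t\psi_i}-1\big)+t\rho_j\big(e^{-(1-t)\psi_j}-1\big)\le(\gamma_i-\gamma_j)x+\zeta_0x^2.\tag{12}$$

Cut off the scores as before. Every expectation in (7) is then $O(\delta^2)$, so replacing $p_k$ by $\rho_kn$ costs $o(L)$. Up to $(O(T^{-2})+o(1))L$, the terms with $v\in V_i\cup V_j$ are bounded as follows.

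- The edges from $u$ to $V_i$ contribute at most $(-\gamma_i\alpha_i+\zeta_iw_{ii})L$.
- The edges from $u'$ to $V_j$ contribute at most $(-\gamma_j\alpha_j+\zeta_jw_{jj})L$.
- The edges from $u$ to $V_j$ and from $u'$ to $V_i$ all have law $Q_{ij}$. Their variables $Y$ thus share one centered law, and (12) bounds their joint contribution by $\zeta_0w_{ij}L$.

These three bounds sum to $-\Gamma L$. Adding the other communities gives $-(d_b-O(T^{-2})-o(1))L$, which proves (7). ∎

### E. Proof of Theorem 3 and Corollary 1

Let $\mathcal G(t)$ be the function maximized in $D_g$. By (2),
$$D_m=2\sup_{t\in(0,1)}\ \mathbb E_{\xi\sim\mathrm{Beta}(t,1-t)}\,\mathcal G(\xi)\le2D_g.$$
Cauchy–Schwarz gives $w/t+w'/(1-t)\ge(\sqrt w+\sqrt{w'})^2$. Hence each term of $\mathcal G(t)$ is at most $p_k\Delta_k^2\kappa_{1/2}(\sigma_{ik}^2,\sigma_{jk}^2)$, and $D_g\le D_m$. Lemma 2 gives $D_m\le D_b$, with equality in the collinear case.

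In the setting of Corollary 1, two of the three points coincide, so they are collinear. The functions maximized in $D_m$ and $D_g$ are concave and symmetric about $t=1/2$. Therefore
$$D_b=D_m=\frac nK\cdot\frac{(\mu_{\rm in}-\mu_{\rm out})^2}{(\sigma_{\rm in}+\sigma_{\rm out})^2},\qquad D_g=\frac nK\cdot\frac{(\mu_{\rm in}-\mu_{\rm out})^2}{2(\sigma_{\rm in}^2+\sigma_{\rm out}^2)}.$$
This proves the corollary. The ratio $D_m/D_g$ equals one for equal variances and tends to two as $\sigma_{\rm in}/\sigma_{\rm out}\to\infty$.

Finally, take two equal communities with $\mu_{11}-\mu_{12}=\mu_{12}-\mu_{22}=\Delta$ and $\sigma_{11}=\sigma_{22}=\sigma\le\sigma_{12}$. The same symmetry gives $D_m=n\Delta^2/[2(\sigma+\sigma_{12})^2]$. Since $\phi_{1/2}(\lambda,\lambda')=(\sqrt\lambda-\sqrt{\lambda'})^2/2$, every symmetric system satisfies
$$J(1/2)\ge\frac n4\sum_x\phi_{1/2}(\lambda_{11}(x),\lambda_{22}(x))\ge\frac n4\cdot\frac{(2\Delta)^2}{8\sigma^2}.$$
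The last step sums (3) with $w=w'=\sigma^2$ and $y=2\Delta x$. Thus $D_b/D_m\ge(1+\sigma_{12}/\sigma)^2/4$, which is unbounded. ∎

## IV. Incomplete Graphs with Gaussian Weights

We return to the sparse model of [4]. An edge between communities $a$ and $b$ is present with probability $\theta_{ab}=c_{ab}\log n/n$. A present edge has the Gaussian density $\varphi_{ab}$ with mean $\bar\mu_{ab}$ and variance $\bar\sigma_{ab}^2$. The parameters $c_{ab}>0$, $\bar\mu_{ab}$ and $\bar\sigma_{ab}>0$ are fixed. Then
$$\mu_{ab}=\theta_{ab}\bar\mu_{ab},\qquad\sigma_{ab}^2=\theta_{ab}\big[\bar\sigma_{ab}^2+(1-\theta_{ab})\bar\mu_{ab}^2\big],$$
and (1) holds with $s=s_0\delta$ for a constant $s_0$.

Corollary 1 of [4] asserts that $\min_{i\ne j}\lim D_g/\log n>1$ is necessary and sufficient in this model. Theorems 1 and 3 prove sufficiency for every value of $\bar\mu/\bar\sigma$, and without using Gaussianity.

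Necessity fails, even in the range $\bar\mu/\bar\sigma\le4$ proposed in [4]. Take two equal communities with $\bar\mu_{ab}=4$, $\bar\sigma_{ab}=1$, $c_{11}=c_{22}=4$ and $c_{12}=1/4$. Then
$$\frac{D_g}{\log n}\to\frac{225}{289}<1,\qquad\frac{D_m}{\log n}\to\frac{18}{17}>1.$$
Recoverability of this particular graph already follows from [3] by ignoring the weights. Theorem 1 shows that every graph with independent weights and the same two moments is recoverable as well.

When the Gaussian laws are known, the threshold in [10] is $\min_{i\ne j}I(i,j)=1$, where
$$I(i,j)=\max_{t\in[0,1]}\sum_k\rho_k\int\phi_t\big(c_{ik}\varphi_{ik}(x),\,c_{jk}\varphi_{jk}(x)\big)\,dx.$$
Our decoder also reaches this threshold whenever the means distinguish the communities.

**Corollary 2.** *In this model, suppose that the rows of $(c_{ab}\bar\mu_{ab})$ are distinct and that $\min_{i\ne j}I(i,j)>1$. Then the decoder succeeds w.h.p.*

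*Proof.* After division by $s$, all pairs are near and satisfy $\sum_kp_k\Delta_k^2\ge cL$. The variable $Y_{uv}$ is the original weight divided by $s_0$, shifted by $O(\delta^2)$. Let $t$ attain $I(i,j)$, and take
$$\psi_k(y)=\omega(y)\log\frac{c_{ik}\varphi_{ik}(s_0y)}{c_{jk}\varphi_{jk}(s_0y)},$$
where $\omega$ is smooth, has values in $[0,1]$, and has compact support that avoids zero.

For large $n$, missing edges contribute nothing to (7). Its left side divided by $L$ therefore tends to
$$\sum_k\rho_k\int\Big[t\big(e^{-(1-t)\psi_k(x/s_0)}-1\big)c_{ik}\varphi_{ik}(x)+(1-t)\big(e^{t\psi_k(x/s_0)}-1\big)c_{jk}\varphi_{jk}(x)\Big]dx.$$
The integrand is bounded in absolute value by $2(c_{ik}\varphi_{ik}+c_{jk}\varphi_{jk})$. As $\omega$ increases to one on $\mathbb R\setminus\{0\}$, the expression tends to $-I(i,j)<-1$ by dominated convergence. So every pair is separable, and Lemma 3 applies. ∎
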